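# SINGULARITY, HÖLDER CONTINUITY AND FOURIER DECAY OF SEQUENTIAL BARYCENTER MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article sharpens the continuity theorem of Hill and Monticino for random measures generated by sequential barycenters. Under their hypothesis alone, the measures have an explicit exact dimension and are singular unless the base measure is $\delta_{1/2}$. Their optimal Hölder exponent is also determined. If the base measure has an absolutely continuous part, their Fourier transforms vanish at infinity exactly when it gives mass $o(1/\log\log(1/\epsilon))$ to the $\epsilon$-neighborhood of $\{0,1\}$. For base measures with a finite logarithmic moment, the transforms vanish at infinity unless the base measure is carried by one of four explicit finite sets. The Fourier dimension is found for a class of base densities which includes the uniform, power and exponential laws.

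*Mathematics Subject Classification.* Primary 60G57. Secondary 60G30, 28A80, 42A38.

*Key words and phrases.* Sequential barycenter arrays, singular measures, Hölder exponent, Rajchman measures, Pisot numbers.

## 1. Introduction.

The aim of this article is to determine how regular the random measures of Hill and Monticino (1998) are. Their construction draws the mean from a law $\mu_0$ and places each later barycenter by a rescaled copy of a base measure $\mu$. Suppose $\mu_0(\{0,1\})=0$, and let $G(\epsilon)$ be the $\mu$-mass within distance $\epsilon$ of $\{0,1\}$. Their continuity theorem is the first line of the following table. The other lines are proved here.

| Property of almost all generated measures | Necessary and sufficient condition |
|---|---|
| continuous | $G(\epsilon)\to0$ |
| Fourier transform tends to $0$ (for $\mu$ not singular) | $G(\epsilon)\log\log(1/\epsilon)\to0$ |
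| positive dimension | $\int_0^1G(\epsilon)\,d\epsilon/\epsilon<\infty$ |
| Hölder distribution function | $G(\epsilon)=O(\epsilon^\delta)$ for some $\delta>0$ |
| power Fourier decay (for $\mu$ not singular) | $G(\epsilon)=O(\epsilon^\delta)$ for some $\delta>0$ |
| absolutely continuous | $\mu=\delta_{1/2}$ |

In the continuous case the dimension and the Hölder exponent are identified for every $\mu$, and the Fourier dimension for densities of locally bounded variation which are monotone near $0$ and $1$. For singular $\mu$ with a logarithmic moment, the transform can fail to vanish at infinity only if $\mu$ is carried by one of four finite sets, and each of these sets produces failures. For the remaining $\mu$ a necessary and sufficient condition is still given, but it involves the mean measure and is not explicit.

Later work on sequential barycenters, such as Jara and Sing-Long (2025), treats approximation and support. The closest regularity results concern other constructions. For the distributions of Dubins and Freedman (1967), singularity is studied in their paper and dimension in Kinney and Pitcher (1964). For cascades on a fixed grid, Fourier dimensions and Hölder exponents are in Chen, Han, Qiu and Wang (2024, 2025) and Cai et al. (2026a), and Cai et al. (2026b) obtain vanishing transforms from nondegeneracy alone. For self-similar measures see Li and Sahlsten (2022), Brémont (2021) and Varjú and Yu (2022). Those theorems do not cover the general barycenter construction, in which the grid is random and successive mass ratios are dependent.

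Section 2 sets up the construction and a Markov chain attached to it. Section 3 treats dimension and Hölder continuity, Sections 4 and 5 treat Fourier transforms, and Section 6 gives applications.

## 2. Sequential Barycenter Measures.

This section fixes notation and records the estimates used later. Let $\mu_0$ and $\mu$ be probabilities on $[0,1]$ and $[0,1)$. Write $x^*=\min(x,1-x)$, so that $G(\epsilon)=\mu\{x:x^*\le\epsilon\}$. Hill and Monticino (1998; Theorem 3.6 of the preprint) proved that almost all generated measures are continuous if and only if

$$\mu_0(\{0,1\})=\mu(\{0\})=0.\tag{2.1}$$

**Condition (2.1) is assumed from now on.** Three further conditions will appear, in increasing order of strength:

- **(LL)** $G(\epsilon)\log\log(1/\epsilon)\to0$ as $\epsilon\to0$;
- **(L)** $\int\log(1/x^*)\,d\mu(x)<\infty$, or equivalently $\int_0^1G(\epsilon)\,d\epsilon/\epsilon<\infty$;
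- **(P)** $\int(x^*)^{-\delta}d\mu(x)<\infty$ for some $\delta>0$, or equivalently $G(\epsilon)=O(\epsilon^\delta)$ for some $\delta>0$.

Let $X_v$ be independent variables indexed by the finite words $v$ in $\{0,1\}$. The law of $X_\emptyset$ is $\mu_0$, and all others have law $\mu$. Let $\mathcal F_n=\sigma(X_v:|v|\le n)$, and put

$$S_{0,x}(t)=x-xt,\qquad S_{1,x}(t)=x+(1-x)t,\qquad r_0(x)=x,\qquad r_1(x)=1-x.$$

Define $\varphi_\emptyset(t)=t$ and $\varphi_{ve}=\varphi_v\circ S_{e,X_v}$. The *cell* $I_v=\varphi_v([0,1])$ has length $L_v$, and the point $\varphi_v(X_v)$ cuts it into $I_{v0}$ and $I_{v1}$. The cut point of $I_{ve}$ lies at distance $X_{ve}L_{ve}$ from that of $I_v$. So, up to a nonrandom relabeling of the variables, the cut points form the array of Hill and Monticino.

**Definition 2.1.** The **sequential barycenter measure** $\nu$ is the continuous random probability whose barycenter on each $I_v$ is $\varphi_v(X_v)$. Its law is $B_{(\mu_0,\mu)}$. The mean measure of $B_{(\delta_x,\mu)}$ is denoted $\lambda_x$, and $\lambda=\int\lambda_x\,d\mu(x)$.

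Balancing $I_v$ about its barycenter shows that the masses $M_v=\nu(I_v)$ satisfy

$$M_{ve}=M_v\,p\big(r_e(X_v),X_{ve},X_{v(1-e)}\big),\qquad p(r,y,z)=\frac{(1-r)z}{ry+(1-r)z}\ge(1-r)z.\tag{2.2}$$

If $\nu_v$ is the measure generated by the subtree $(X_{vw})_w$, then

$$\nu=\sum_{|v|=n}M_v\,\nu_v\circ\varphi_v^{-1}.\tag{2.3}$$

For $n\ge1$ these $\nu_v$ are iid with law $B_{(\mu,\mu)}$. Given $\mathcal F_n$, they are independent with means $\lambda_{X_v}$.

**Definition 2.2.** A probability $\sigma$ has **exact dimension** $d$ if $\log\sigma([t-r,t+r])/\log r\to d$ as $r\to0$, for $\sigma$-almost every $t$. It is **Rajchman** if $\hat\sigma(\xi)=\int e^{i\xi t}d\sigma(t)\to0$ as $|\xi|\to\infty$. It has **power decay** if $\hat\sigma(\xi)=O(|\xi|^{-\alpha})$ for some $\alpha>0$.

The restriction of a Rajchman measure to a Borel set is Rajchman (see Lyons (1995)). So the Rajchman property holds for $\nu$ if and only if it holds for both $\nu_0$ and $\nu_1$. The same is true of having exact dimension $d$, and of Hölder continuity of a given order. When $\mu_0=\mu$, the probability of each such property therefore equals its own square, and is $0$ or $1$. A bound $O(|\xi|^{-\alpha})$ also passes from $\hat\nu_0,\hat\nu_1$ to $\hat\nu$. Accordingly, the theorems are stated for all $\mu_0$, while **proofs and expectations take $\mu_0=\mu$** unless otherwise indicated.

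**Lemma 2.3.**

(i) *For each $q>1$, $E\sum_{|v|=n}M_v^q\to0$ geometrically.*

(ii) *There is a constant $\theta\in(0,1)$ such that, almost surely, $\sum_{|v|=n}M_v^2\le\theta^n$ for all large $n$. Also $\max_{|v|=n}L_v\to0$ almost surely.*

*Proof.* (For $q=2$, part (i) is implicit in Hill and Monticino's proof.) Choose $\eta>0$ with $\kappa=\mu([\eta,1-\eta])^6>0$, and let $|v|=n$. Given $\mathcal F_n$, with probability $\kappa$ the six variables at the children and grandchildren of $v$ lie in $[\eta,1-\eta]$. By (2.2), each grandchild then has mass at most $(1-\eta^2)M_v$. The $q$th powers of the four masses then sum to at most $(1-\eta^2)^{q-1}M_v^q$, and they always sum to at most $M_v^q$. This proves (i).

Markov's inequality and Borel–Cantelli give the first claim of (ii). The second follows from $E\sum_{|v|=n}L_v^2=(\int(x^2+(1-x)^2)d\mu)^n$. □

Following the size-biasing idea of Kahane and Peyrière (1976), draw a point $T$ from $\nu$. Its unconditional law is $\lambda$. Let $v_n=e_1\cdots e_n$ be the word with $T\in I_{v_n}$, let $x_n=X_{v_n}$, and let $z_n$ be the variable at the sibling of $v_n$. By (2.2),

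$$P(e_{n+1}=e,\ x_{n+1}\in dy,\ z_{n+1}\in dz\mid\mathcal F_n,v_n)=p(r_e(x_n),y,z)\,d\mu(y)\,d\mu(z).\tag{2.4}$$

Put $a(r,y)=\int p(r,y,z)\,d\mu(z)$ and $c=\int z\,d\mu(z)$. The function $a$ is decreasing in each variable, and

$$c(1-r)\le a(r,y)\le1,\qquad\int a(r,y)\,d\mu(y)\ge\tfrac12\quad\text{for }r\le\tfrac12.\tag{2.5}$$

The last bound holds because $p(\frac12,y,z)=z/(y+z)$. It says that $T$ enters the shorter child with probability at least $\frac12$.

Thus $(x_n)$ is a Markov chain whose transition density $a(x,y)+a(1-x,y)$ with respect to $\mu$ lies in $[c,2]$. By Doeblin's theorem it has a unique invariant law $\pi$, and $c\mu\le\pi\le2\mu$.

The next proposition removes the Markov dependence by the splitting device of Athreya and Ney (1978). Write $\Phi'$ for the slope of an affine map $\Phi$, and set

$$\Gamma(s)=\sup\{|\hat\lambda_x(\xi)|:0<x<1,\ x^*|\xi|\ge s\}.$$

**Proposition 2.4.** *There is a random finite composition $\Phi$ of maps $S_{e,x}$, with $x\in(0,1)\cap\operatorname{supp}\mu$, such that the following hold.*

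(i) *If $\tilde T$ has law $\lambda$ and is independent of $\Phi$, then $\Phi(\tilde T)$ has law $\lambda$.*

(ii) *For $e=0,1$, the law of $\Phi$ dominates the image of $c(1-r_e(x))\,d\mu(x)$ under $x\mapsto S_{e,x}$.*

(iii) *Under (L), $E\log(1/|\Phi'|)<\infty$. Under (P), $E|\Phi'|^{-\delta}<\infty$ for some $\delta>0$.*

*Moreover:*

(iv) *If $\lambda$ is Rajchman, then $\Gamma(s)\to0$ as $s\to\infty$. If (P) holds and $\lambda$ has power decay, then $\Gamma(s)=O(s^{-\delta})$ for some $\delta>0$.*

*Proof.* By (2.5), each step of the chain $(e_n,x_n)$ can be realized by first tossing an independent coin with success probability $c$. On success from state $x$, choose the letter $e$ with probability $1-r_e(x)$, and draw the new state independently from $\mu$. On failure use the normalized remainder of the kernel.

Let $N$ be the first successful step, and $\Phi=S_{e_1,x_0}\circ\cdots\circ S_{e_N,x_{N-1}}$. The chain from $x_N$ onward starts afresh from $\mu$, independently of $\Phi$. Hence $T=\Phi(\tilde T)$ with $\tilde T$ as in (i). This gives (i), and the event $N=1$ gives (ii).

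Note that $|\Phi'|\ge x_0^*\cdots x_{N-1}^*$. Given the first $j-1$ steps and tosses, $x_j$ has $\mu$-density at most $2$. Therefore

$$E\log(1/|\Phi'|)\le\Big(1+2\sum_{j\ge1}P(N>j-1)\Big)\int\log(1/x^*)\,d\mu,$$

which is finite under (L).

Now start the chain at $x_0=x$, and let $\Lambda(u)=\sup_xP_x(|\Phi'|<ux^*)$. For every $n$,

$$\Lambda(u)\le(1-c)^n+2^n\mu^{\otimes n}\{y_1^*\cdots y_n^*<u\}.$$

So $\Lambda(u)\to0$ as $u\to0$. Under (P) the last term is at most $C^nu^\delta$. Taking $n$ to be a small multiple of $\log(1/u)$ then bounds $\Lambda(u)$ by a constant times a positive power of $u$.

The rest of (iii) follows from $P(|\Phi'|<u)\le G(\sqrt u)+\Lambda(\sqrt u)$. Finally, $|\hat\lambda_x(\xi)|\le E_x|\hat\lambda(\Phi'\xi)|$ gives

$$\Gamma(s)\le\Lambda(s^{-1/2})+\sup_{|\eta|\ge\sqrt s}|\hat\lambda(\eta)|,$$

which proves (iv). □

## 3. Dimension and Hölder Continuity.

This section measures how strongly $\nu$ concentrates, first at a typical point and then at the worst point. With $p=p(x,y,z)$ and integration against $d\pi(x)\,d\mu(y)\,d\mu(z)$, define

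$$h=-\int\big[p\log p+(1-p)\log(1-p)\big],\qquad\chi=-\int\big[p\log x+(1-p)\log(1-x)\big].$$

Then $0<h\le\log2$. Let $d=h/\chi$, with $d=0$ if $\chi=\infty$.

**Theorem 3.1.**

(i) *Almost surely $\nu$ has exact dimension $d$.*

(ii) *$d>0$ if and only if (L) holds.*

(iii) *If $\mu\ne\delta_{1/2}$, then $d<1$ and $\nu$ is almost surely singular. If $\mu=\delta_{1/2}$, then $\nu$ has constant density on each side of its mean.*

*Proof.* (i) Started from $x_0\sim\pi$, the sequence $(x_n,e_{n+1},x_{n+1},z_{n+1})$ is stationary and ergodic. Since $\pi$ and $\mu$ are equivalent, the ergodic theorem for nonnegative functions and (2.4) give

$$-\tfrac1n\log M_{v_n}\to h,\qquad-\tfrac1n\log L_{v_n}\to\chi\qquad\text{a.s.}\tag{3.1}$$

If $L_{v_{n+1}}\le r<L_{v_n}$, then $[T-r,T+r]\supset I_{v_{n+1}}$. The ratio in Definition 2.2 is then at most $\log M_{v_{n+1}}/\log L_{v_n}$, which tends to $d$.

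For the lower bound, assume $d>0$ and let $0<\alpha<d$. Let $A_K$ be the set of $t$ such that $M_v\le KL_v^\alpha$ for all cells containing $t$. By (3.1), $\nu(A_K)\uparrow1$ almost surely as $K\to\infty$. Lemma 3.2 below applies to the restriction of $\nu$ to $A_K$. By the Lebesgue–Besicovitch density theorem, at $\nu$-almost every $t\in A_K$ this restriction and $\nu$ give asymptotically equal mass to $[t-r,t+r]$. So the lower limit of the ratio is at least $\alpha$.

(ii) By (2.5) and $c\mu\le\pi\le2\mu$,

$$\frac c2\int\log(1/x^*)\,d\mu\le\chi\le2\int\log(1/x^*)\,d\mu.$$

(iii) The difference $\chi-h$ is the average relative entropy of $(p,1-p)$ with respect to $(x,1-x)$. So $d<1$ unless $p(x,y,z)=x$, that is, $(1-x)^2z=x^2y$, for $\mu^{\otimes3}$-almost every $(x,y,z)$. Exchanging $y$ and $z$ and adding the two identities forces $x=\frac12$.

A measure of exact dimension less than $1$ has infinite Lebesgue derivative at almost all of its points, and so is singular. The last assertion is immediate from (2.2). □

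**Lemma 3.2.** *Almost surely the following holds. If a measure $\sigma\le\nu$ satisfies $\sigma(I_v)\le KL_v^\alpha$ for all $v$, then $\sigma(J)=O(|J|^{\alpha'})$ uniformly over intervals $J$, for each $0<\alpha'<\alpha$.*

*Proof.* Let $J\subset[0,1]$ be closed. Among the maximal cells contained in $J$ there are at most two of each generation, since the parent of such a cell has an endpoint of $J$ in its interior. Those of generation at most $n$, together with two cells of generation $n$, cover $J$. Hence for large $n$,

$$\sigma(J)\le2(n+1)K|J|^\alpha+2\theta^{n/2}.$$

Take $n$ to be a large multiple of $\log(1/|J|)$. □

**Example 3.3.** If $\mu=\delta_x$, a child of relative length $x$ receives relative mass $1-x$, and

$$d=\frac{x\log x+(1-x)\log(1-x)}{(1-x)\log x+x\log(1-x)}.$$

**Definition 3.4.** Let $Z_n(q,t)=E\sum_{|v|=n}M_v^qL_v^{-t}$. For $q\ge1$ let $\tau(q)=\sup\{t\ge0:\sup_nZ_n(q,t)<\infty\}$. The **critical exponents** of $\mu$ are

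$$\alpha_2=\sup_{1\le q\le2}\frac{\tau(q)}q,\qquad\alpha_\infty=\sup_{1\le q<\infty}\frac{\tau(q)}q.$$

In terms of $\mu$ alone, $Z_n(q,t)=\int Q^n1\,d\mu$, where

$$Qf(x)=\sum_{e=0,1}r_e(x)^{-t}\iint p(r_e(x),y,z)^qf(y)\,d\mu(y)\,d\mu(z).$$

Lemma 2.3(ii) gives $\tau(1)=0$. For $0\le t<t'$, Hölder's inequality gives

$$Z_n(q,t)\le Z_n(q,t')^{t/t'}Z_n(q,0)^{1-t/t'}.\tag{3.2}$$

Hence $Z_n(q,t)\to0$ geometrically whenever $q>1$ and $0\le t<\tau(q)$.

For a given $\alpha>0$, put $D_v=M_v(L_vX_v^*)^{-\alpha}$. The shorter child of $v$ has length $L_vX_v^*$, and by (2.5) its conditional mean mass is at least $M_v/2$. So Jensen's inequality gives, for $q\ge1$,

$$E\sum_{|v|=n}D_v^q\le2^qZ_{n+1}(q,\alpha q).\tag{3.3}$$

**Theorem 3.5.**

(i) *Almost surely the distribution function of $\nu$ is Hölder continuous of every positive order less than $\alpha_\infty$, and of no order greater than $\alpha_\infty$.*

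(ii) *The conditions $\alpha_\infty>0$, $\alpha_2>0$ and (P) are equivalent.*

*Proof.* Hölder continuity of order $\alpha$ implies $\sup_vM_vL_v^{-\alpha}<\infty$. By Lemma 3.2, finiteness of this supremum implies Hölder continuity of every smaller order. So (i) follows from Lemma 3.6 below.

If $\tau(q)>0$ for some $q$, then (3.3) with $n=0$ gives (P). Conversely, (P) gives $Z_n(2,\delta)\le E\sum_{|v|=n}L_v^{-\delta}\le C^n$. Then (3.2) and Lemma 2.3(i) show that $\tau(2)>0$. □

The second half of the next lemma is an analogue, for dependent weights, of the necessary condition of Durrett and Liggett (1983) for fixed points of the smoothing transformation.

**Lemma 3.6.** *Let $m\in\{2,\infty\}$ and $\alpha>0$. Let $K$ be the $\ell^m$ norm of the family $(M_vL_v^{-\alpha})$, indexed by all words. Then $K<\infty$ a.s. if $\alpha<\alpha_m$, and $K=\infty$ a.s. if $\alpha>\alpha_m$.*

*Proof.* If $\alpha<\alpha_m$, choose a finite $q\in(1,m]$ with $\alpha q<\tau(q)$. Then $EK^q\le\sum_nZ_n(q,\alpha q)<\infty$.

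Conversely, suppose $P(K<\infty)>0$. It must be shown that $\alpha\le\alpha_m$. Let $K_v$ be the copy of $K$ built from the subtree at $v$. Finiteness of $K$ forces that of the independent copies $K_0$ and $K_1$, so $K<\infty$ a.s. Let $q=\sup\{s\ge0:EK^s<\infty\}$.

If $m=2<q$, then $Z_n(2,2\alpha)\le EK^2<\infty$, so $\alpha\le\tau(2)/2$. If $m=q=\infty$, then $Z_n(s+1,\alpha s)\le EK^s$ because the masses sum to $1$. So $\alpha_\infty\ge\alpha s/(s+1)$ for all $s$.

There remains the case of finite $q\le m$. Fix $n$. For $|v|=n$, let $v'$ be the shorter child ($v0$ in a tie) and $v''$ the other child. Put $W_v=\frac12X_{v''}M_vL_v^{-\alpha}$. By (2.2),

$$K\ge\max_{|v|=n}W_vK_{v'},$$

and the $K_{v'}$ are iid copies of $K$, independent of $(W_v)$. The claim is that

$$E\sum_{|v|=n}W_v^q\le1.\tag{3.4}$$

If not, choose $C>1$ with $b=E\sum'W_v^q>1$, where $\sum'$ runs over those $v$ with $1/C\le W_v\le C$. Choose $\eta\in(0,1)$ with $b'=(1-\eta)C^{-\eta}b>1$. Let $H(u)=P(K>u)$, and choose $u_0$ with $2^nH(u_0/C)\le\eta$. Bonferroni's inequality, applied conditionally on $(W_v)$, gives

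$$H(u)\ge(1-\eta)\,E\sum\nolimits'H(u/W_v),\qquad u\ge u_0.$$

For $U>1$ put

$$\omega(u)=u^q\min(u^\eta,U^{2\eta}u^{-\eta}),\qquad J(s)=\int_s^\infty H(u)\,\omega(u)\,\frac{du}u.$$

The integral is finite by the definition of $q$. Also $\omega(wu)\ge w^qC^{-\eta}\omega(u)$ for $1/C\le w\le C$. Integrating the bound on $H$ therefore gives $J(u_0)\ge b'J(Cu_0)$, and so

$$(b'-1)J(Cu_0)\le\int_{u_0}^{Cu_0}u^{q+\eta-1}du.$$

Letting $U\to\infty$ yields $EK^{q+\eta}<\infty$, a contradiction. This proves (3.4).

By (3.4), $Z_n(q,\alpha q)\le2^q/\int z^qd\mu$ for all $n$. This rules out $q<1$, since then $\sum_{|v|=n}M_v^q\ge(\max_{|v|=n}M_v)^{q-1}\to\infty$ a.s. Hence $1\le q\le m$ and $\tau(q)\ge\alpha q$. □

## 4. Fourier Transforms.

By Wiener's theorem, a probability $\sigma$ is continuous exactly when $R^{-1}\int_0^R|\hat\sigma|\to0$. So the continuity theorem says that $\hat\nu$ tends to $0$ on average. This section determines when the averaging can be dropped.

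**Theorem 4.1.** *If (LL) holds and $\lambda$ is Rajchman, then $\nu$ is almost surely Rajchman. Otherwise $\nu$ is almost surely not Rajchman.*

*Proof. Necessity.* By the zero-one law it is enough to assume that $\nu$ is a.s. Rajchman and derive both conditions. Bounded convergence shows that $\lambda$ is Rajchman.

Suppose (LL) fails, and put $n=\lfloor\frac12\log\log(1/\epsilon)\rfloor$. Then $nG(\epsilon)$ is bounded away from $0$ along a sequence $\epsilon\to0$. Let $U_\epsilon$ be the union of the cells of generation $n$ and length at most $\epsilon$. At each step the chain has conditional probability at least $cG(\epsilon)$ of being in $\{x^*\le\epsilon\}$. After its first visit, $T$ enters the shorter child with probability at least $\frac12$. So along the sequence,

$$E\nu(U_\epsilon)\ge\tfrac12\big(1-(1-cG(\epsilon))^n\big)\ge2\delta$$

for some $\delta>0$. Hence $P(\nu(U_\epsilon)\ge\delta)\ge\delta$, and with positive probability $\nu(U_\epsilon)\ge\delta$ infinitely often.

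Now use the classical obstruction coming from simultaneous approximation. Fix such a realization which is Rajchman, and an integer $k>4/\delta$. Apply Dirichlet's theorem to $n$ times the left endpoints of the $2^n$ cells. It gives an integer $\xi\in[n,nk^{2^n}]$ whose product with each left endpoint is within $1/k$ of an integer. Since $2^n\le(\log(1/\epsilon))^{1/2}$, it follows that $\xi\epsilon\to0$. So eventually $\xi t$ is within $2/k$ of an integer for all $t\in U_\epsilon$.

But under a Rajchman measure, the law of $\xi t\bmod1$ tends to the uniform law as $\xi\to\infty$. Thus $\delta\le4/k$, a contradiction.

*Sufficiency.* Let $R_n=\exp(\theta^{-n/2})$ and $F_n(\xi)=E[\hat\nu(\xi)\mid\mathcal F_n]$. By (2.3), given $\mathcal F_n$, $\hat\nu(\xi)$ is a sum of independent terms of moduli at most $M_v$. On the event $\sum_{|v|=n}M_v^2\le\theta^n$, Hoeffding's inequality gives

$$P\big(|\hat\nu(\xi)-F_n(\xi)|>\delta\mid\mathcal F_n\big)\le4\exp(-\delta^2\theta^{-n}/4).$$

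The union bound over a grid of mesh $\delta$ in $[0,R_{n+1}]$ is summable in $n$, and both functions are $1$-Lipschitz. Therefore

$$\sup_{0\le\xi\le R_{n+1}}|\hat\nu(\xi)-F_n(\xi)|\to0\quad\text{a.s.}\tag{4.1}$$

Let $\epsilon_n=R_n^{-1/(2n+2)}$. Call a word $v$ of length $n$ *good* if $X_u^*>\epsilon_n$ for each of its $n+1$ prefixes $u$. For such $v$, $L_vX_v^*\ge R_n^{-1/2}$. Since $|F_n(\xi)|\le\sum_{|v|=n}M_v|\hat\lambda_{X_v}(L_v\xi)|$,

$$\sup_{\xi\ge R_n}|F_n(\xi)|\le\Gamma(R_n^{1/2})+\sum_{v\text{ not good}}M_v.\tag{4.2}$$

The first term tends to $0$ by Proposition 2.4(iv). For the second, put

$$G_k(\epsilon)=\frac12\sum_{|u|=k-1}\ \sum_{e=0,1}M_u1\{X_{ue}^*\le\epsilon\},\qquad\Delta_k=\sup_\epsilon|G_k(\epsilon)-G(\epsilon)|.$$

Given $\mathcal F_{k-1}$, $G_k$ is a weighted empirical distribution function of independent samples from $G$. Its mean square error at any point, and that of any left limit, is at most $Z_{k-1}(2,0)$. Comparing values and left limits at the $j/k^2$-quantiles of $G$ gives

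$$E\Delta_k\le k^{-2}+\big(2k^2Z_{k-1}(2,0)\big)^{1/2}.$$

Hence $\sum_k\Delta_k<\infty$ almost surely. Once $\epsilon_n<X_\emptyset^*$, the last sum in (4.2) is at most

$$2\sum_{k=1}^nG_k(\epsilon_n)\le2nG(\epsilon_n)+2\sum_{k=1}^\infty|G_k(\epsilon_n)-G(\epsilon_n)|.$$

Each term of the series tends to $0$ and is bounded by $\Delta_k$, so the series tends to $0$. Finally, $\log\log(1/\epsilon_n)\sim\frac n2\log(1/\theta)$, so (LL) gives $nG(\epsilon_n)\to0$. Now (4.1) and (4.2) show that $\sup_{[R_n,R_{n+1}]}|\hat\nu|\to0$. □

The condition on $\lambda$ is automatic when $\mu$ is not singular.

**Theorem 4.2.** *Suppose $\mu$ has a nonzero absolutely continuous part.*

(i) *$\nu$ is almost surely Rajchman if and only if (LL) holds.*

(ii) *$\nu$ almost surely has power decay if and only if (P) holds.*

(iii) *Suppose $\mu$ has a density $f$ which is of bounded variation on compact subintervals of $(0,1)$ and is monotone near $0$ and near $1$. Then almost surely*

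$$\sup\{\alpha\ge0:\hat\nu(\xi)=O(|\xi|^{-\alpha})\}=\alpha_2.$$

*That is, the Fourier dimension of $\nu$ is $2\alpha_2$.*

*Proof.* (i) Write the composition of two independent copies of $\Phi$ as $t\mapsto At+B$. Note that $S_{0,x}\circ S_{0,y}(t)=xyt+x-xy$, and that $(x,y)\mapsto(xy,x-xy)$ is a diffeomorphism of $(0,1)^2$ onto its image. By Proposition 2.4(ii), the law of $(A,B)$ has a nonzero absolutely continuous part. With positive probability, so does the conditional law of $B$ given $A$.

Let $\psi_A$ be the characteristic function of that conditional law. Then $\vartheta=E\sup_{|\eta|\ge1}|\psi_A(\eta)|<1$. By Proposition 2.4(i), $\lambda$ is the law of $\sum_{k\ge1}A_1\cdots A_{k-1}B_k$, where the $(A_k,B_k)$ are iid copies of $(A,B)$. Conditioning on all the $A_k$ gives

$$|\hat\lambda(\xi)|\le E\prod_{k=1}^n|\psi_{A_k}(\xi A_1\cdots A_{k-1})|\le\vartheta^n+P(|\xi A_1\cdots A_n|<1).\tag{4.3}$$

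Let $|\xi|\to\infty$ and then $n\to\infty$. This shows that $\lambda$ is Rajchman, and Theorem 4.1 applies.

(ii) Under (P), Proposition 2.4(iii) bounds the last term of (4.3) by $C^n|\xi|^{-\delta}$. Taking $n$ to be a small multiple of $\log|\xi|$ shows that $\lambda$ has power decay. By Proposition 2.4(iv) and Theorem 3.5(ii), the hypotheses of Lemma 4.3(ii) below hold for small $\alpha>0$. If (P) fails, then $\alpha_2=0$, and Lemma 4.3(i) excludes power decay.

(iii) By Lemma 4.3, it is enough to prove $\Gamma(s)\le Cs^{-\alpha}$ for each $0<\alpha<\alpha_2$. Choose $q\in(1,2]$ with $\alpha q<\tau(q)$. Then $G(\epsilon)\le C\epsilon^\alpha$ by (3.3) with $n=0$. Also $\alpha<1$ by Theorem 3.5(i), since $\alpha_2\le\alpha_\infty$ and a distribution function cannot be Hölder of order above $1$.

If $w:(0,1)\to[0,1]$ has total variation at most $2$, then

$$\Big|\int w(y)e^{i\zeta y}f(y)\,dy\Big|\le C|\zeta|^{-\alpha},\tag{4.4}$$

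with $C$ independent of $w$. Only large $|\zeta|$ need be considered. Put $\epsilon=1/|\zeta|$. The part of the integral outside $[\epsilon,1-\epsilon]$ is at most $G(\epsilon)$. If $f$ is unbounded near $0$, monotonicity gives $f(\epsilon)\le G(\epsilon)/\epsilon$, and likewise near $1$. So the supremum and variation of $wf$ on $[\epsilon,1-\epsilon]$ are at most $C(1+G(\epsilon)/\epsilon)$. Integration by parts bounds the remaining part by $C(\epsilon+G(\epsilon))$, proving (4.4).

Let $g_r(\eta)=\int a(r,y)\hat\lambda_y(\eta)\,d\mu(y)$. One step of the chain gives

$$\hat\lambda_x(\xi)=e^{i\xi x}\big[g_x(-x\xi)+g_{1-x}((1-x)\xi)\big].\tag{4.5}$$

Since $S_{e,y}(t)=et+(1-t)y$, a second step gives

$$g_r(\eta)=\sum_{e=0,1}\iint e^{i\eta et}\Big[\int a(r,y)\,a(r_e(y),z)\,e^{i\eta(1-t)y}f(y)\,dy\Big]d\lambda_z(t)\,d\mu(z).$$

The weight in brackets is a product of two monotone functions of $y$ with values in $[0,1]$. So (4.4) gives

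$$|g_r(\eta)|\le2C|\eta|^{-\alpha}\int(1-t)^{-\alpha}d\lambda(t).$$

Let $1^n$ be the word of $n$ ones. The cells $I_{1^n0}$ cover $[0,1)$, and $1-t\ge L_{1^n}X^*_{1^n}$ on $I_{1^n0}$. By (3.3) and the geometric decay noted after (3.2),

$$\int(1-t)^{-\alpha}d\lambda\le\sum_nED_{1^n}\le2\sum_nZ_{n+1}(q,\alpha q)^{1/q}<\infty.$$

Now (4.5) gives $\Gamma(s)\le Cs^{-\alpha}$. □

Part (ii) of the following lemma uses the vector-valued martingale method of Chen, Han, Qiu and Wang (2024).

**Lemma 4.3.**

(i) *If $\mu\ne\delta_{1/2}$, then almost surely $\hat\nu(\xi)=O(|\xi|^{-\alpha})$ holds for no $\alpha>\alpha_2$.*

(ii) *If $0<\alpha<\alpha_2$ and $\Gamma(s)\le Cs^{-\alpha}$ for all $s>0$, then almost surely $\hat\nu(\xi)=O(|\xi|^{-\alpha'})$ for every $\alpha'<\alpha$.*

*Proof.* (i) For $0<s<1$, the energy $\mathcal E_s=\iint|t-u|^{-s}d\nu(t)\,d\nu(u)$ is a constant multiple of $\int|\hat\nu(\xi)|^2|\xi|^{s-1}d\xi$ (Mattila (2015, Chapter 3)). So decay of order $\alpha$ makes $\mathcal E_s$ finite for $s<\min(2\alpha,1)$. Finite energy passes from $\nu$ to $\nu_0$, so $\mu_0=\mu$ may again be assumed.

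Finiteness of $\mathcal E_s$ implies $d\ge s$, and hence $\alpha<\frac12$ by Theorem 3.1(iii). Also $\sum_{|v|=n}M_v^2L_v^{-s}\le\mathcal E_s$. For $0<s'<s<2\alpha$ and large $n$, Hölder's inequality gives

$$\sum_{|v|=n}M_v^2L_v^{-s'}\le\mathcal E_s^{s'/s}\,\theta^{n(1-s'/s)},$$

which is summable. Lemma 3.6, applied at rational exponents, yields $\alpha\le\alpha_2$.

(ii) Choose $q\in(1,2]$ with $\alpha q<\tau(q)$, so that $\sum_vED_v^q<\infty$ by (3.3). Fix $k\ge\max(2,2/\alpha)$, and use the weighted $L^k$ norm

$$\|g\|^k=\int_1^\infty|g(\xi)|^k\xi^{\alpha k-2}d\xi.$$

Let $H_v(\xi)=E[\int_{I_v}e^{i\xi t}d\nu\mid\mathcal F_{|v|}]$. Then $|H_v(\xi)|=M_v|\hat\lambda_{X_v}(L_v\xi)|\le CD_v|\xi|^{-\alpha}$, so $\|H_v\|\le CD_v$.

List the words in order of length, and reveal the pairs $(X_{v0},X_{v1})$ in that order. The functions $H_{v0}+H_{v1}-H_v$ are then martingale differences. For $2\le k<\infty$ and $1<q\le2$, any $L^k$-valued martingale differences $Y_j$ satisfy

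$$E\Big\|\sum_jY_j\Big\|^q\le C_{k,q}\sum_jE\|Y_j\|^q$$

(Pisier (2016, Chapter 10)). Hence $\sup_nE\|\sum_{|v|=n}H_v\|^q<\infty$.

The sum $\sum_{|v|=n}H_v(\xi)$ differs from $\hat\nu(\xi)$ by at most $|\xi|\max_{|v|=n}L_v$. So Fatou's lemma gives $\|\hat\nu\|<\infty$ almost surely. Since $\hat\nu$ is $1$-Lipschitz, for $\xi\ge1$,

$$\big(|\hat\nu(\xi)|/2\big)^{k+1}\xi^{\alpha k-2}\le\|\hat\nu\|^k.$$

Thus $\hat\nu$ decays with exponent $(\alpha k-2)/(k+1)$. Let $k\to\infty$ through the integers. □

## 5. Singular Base Measures.

This section drops the assumption of an absolutely continuous part. Under (L), the only obstruction is arithmetic. Recall that a *Pisot number* is a real algebraic integer greater than $1$ whose other conjugates have modulus less than $1$.

**Definition 5.1.** For positive integers $i<j$, let $\rho\in(0,1)$ solve $\rho^i+\rho^j=1$, and put $E_{ij}=\{\rho^i,\rho^j\}$. The four **exceptional sets** are

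$$E_{12}\approx\{.618,.382\},\qquad E_{13}\approx\{.682,.318\},\qquad E_{14}\approx\{.724,.276\},$$
$$E_{15}\cup E_{23}\approx\{.755,.245,.570,.430\}.$$

The pairs $(1,5)$ and $(2,3)$ share the same $\rho$, because $z^5+z-1=(z^2-z+1)(z^3+z^2-1)$. The four values of $1/\rho$ are the well-known Pisot units with minimal polynomials $z^2-z-1$, $z^3-z^2-1$, $z^4-z^3-1$ and $z^3-z-1$.

**Theorem 5.2.** *Suppose (L) holds.*

(i) *If $\mu$ is not carried by one of the exceptional sets, then $\nu$ is almost surely Rajchman.*

(ii) *If $\mu$ is carried by an exceptional set, then $\nu$ is almost surely Rajchman if and only if $\lambda$ has a bounded density. This fails whenever $\mu(\{x\})^2>x^*/(1-x^*)$ for some $x$, and in particular for each of the ten point masses.*

The proof adapts arguments for self-similar measures to the random map $\Phi$. The renewal argument is that of Li and Sahlsten (2022), as simplified by Brémont (2021). The cosine product goes back to Salem (see Salem (1963) and Varjú and Yu (2022)). The bounded density alternative was found for self-similar measures by Brémont.

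*Proof.* Since (L) implies (LL), Theorem 4.1 reduces both parts to deciding whether $\lambda$ is Rajchman. Let $\Phi_1,\Phi_2,\dots$ be iid copies of $\Phi$. The variable $\log(1/|\Phi'|)$ has finite mean. By Proposition 2.4, the smallest closed group carrying it is generated by the numbers $\log x$ and $\log(1-x)$, for $x\in(0,1)\cap\operatorname{supp}\mu$. This group is $\mathbb R$ or $(\log\beta)\mathbb Z$ for some $\beta>1$.

(i) *Suppose the group is $\mathbb R$.* For $\xi>R>0$, stop at the first $k$ with $|\xi\Phi_1'\cdots\Phi_k'|<R$. Proposition 2.4(i) gives $|\hat\lambda(\xi)|\le E|\hat\lambda(Re^{-V})|$, where $V$ is the overshoot of the associated random walk. By the renewal theorem (Feller (1971, Chapter XI)), as $\xi\to\infty$ the law of $V$ converges to a law with bounded density $g$, not depending on $R$. So for every $U>0$,

$$\limsup_{\xi\to\infty}|\hat\lambda(\xi)|\le\int_0^\infty|\hat\lambda(Re^{-u})|g(u)\,du\le\int_U^\infty g+\frac{e^U\sup g}R\int_0^R|\hat\lambda|.$$

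The measure $\lambda$ is continuous because $\nu$ is. Let $R\to\infty$, using Wiener's theorem, and then $U\to\infty$.

*Suppose the group is $(\log\beta)\mathbb Z$ and $\beta$ is not Pisot.* Fix an atom $x$ of $\mu$. The maps $f_0=S_{0,x}\circ S_{1,x}$ and $f_1=S_{1,x}\circ S_{0,x}$ have a common slope $-\beta^{-\ell}$, and $f_1-f_0=x$.

Let $\Psi$ equal $\Phi_1$ or $\Phi_1\circ\Phi_2$ according to a fair coin. Then $\Psi$ also preserves $\lambda$, and $\log_\beta(1/|\Psi'|)$ is integer valued and aperiodic with finite mean. The law of $\Psi$ has a component $\frac\kappa2(\delta_{f_0}+\delta_{f_1})$ with $\kappa>0$. Take iid copies $\Psi_k$, and call step $k$ *marked* if it is drawn from this component. Let $J$ be the set of $j\ge0$ such that $|\Psi_1'\cdots\Psi_{k-1}'|=\beta^{-j}$ for some marked step $k$.

The sum $\sum_k\Psi_1'\cdots\Psi_{k-1}'\Psi_k(0)$ has law $\lambda$. Condition on everything except the fair choices between $f_0$ and $f_1$ at the marked steps. With $b_j=\sin^2(\xi x\beta^{-j}/2)$ and $Y=\sum_{j\in J}b_j$, this gives

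$$|\hat\lambda(\xi)|\le E\prod_{j\in J}|\cos(\xi x\beta^{-j}/2)|\le Ee^{-Y/2}.\tag{5.1}$$

The sum $\Sigma=\sum_{j\ge0}b_j$ tends to infinity with $\xi$. Otherwise it stays bounded along a sequence with $\xi x/2=\pi s_n\beta^{k_n}$, where $k_n\to\infty$ and $s_n\to s\in[1,\beta]$ (here $\pi=3.14\ldots$). Fatou's lemma then gives $\sum_{j\ge0}\sin^2(\pi s\beta^j)<\infty$. By Pisot's theorem (Salem (1963, Chapter I)), convergence of this series with $s\ne0$ forces $\beta$ to be Pisot.

Let $u_j$ be the probability that some partial product of the slopes has modulus $\beta^{-j}$, with $u_j=0$ for $j<0$. By the renewal theorem, $u_j\to u>0$. Moreover,

$$P(j\in J)=\kappa u_j,\qquad P(i,j\in J)=\kappa^2u_iu_{j-i-\ell}\quad(i<j).$$

So the covariances of the events $\{j\in J\}$ tend to $0$ uniformly as $j-i\to\infty$. Since $0\le b_j\le1$, it follows that $EY\sim\kappa u\Sigma$ and $\operatorname{Var}Y=o(\Sigma^2)$. Hence $Y\to\infty$ in probability, and (5.1) shows that $\lambda$ is Rajchman.

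*Suppose $\beta$ is Pisot.* By Lemma 5.3 below, $\mu=\delta_{1/2}$. Then $\nu$ has a density.

(ii) A bounded density makes $\lambda$ Rajchman. Conversely, suppose $\lambda$ is Rajchman. Let $\beta=1/\rho$, of degree $m$. No nontrivial integer combination of $1,\beta,\dots,\beta^{m-1}$ vanishes. So the law of

$$T_n=(\beta^{n+j}T)_{0\le j<m}\bmod\mathbb Z^m$$

tends to Haar measure on the torus.

Let $f$ be a composition of maps $S_{e,x}$, with $x$ in the exceptional set, of slope $\pm\beta^{-n}$. Then $w=\beta^nf(0)$ has the form $\sum_i\pm\beta^{n_i}y_i$, with distinct positive integers $n_i$ and with $y_i$ in the exceptional set. Thus $w$ is an algebraic integer, and $|\sigma(w)|\le C$ for each nonidentity embedding $\sigma$ of $\mathbb Q(\beta)$, with $C$ independent of $f$. Since traces of algebraic integers are integers,

$$\beta^{n+j}f(t)\equiv\pm\beta^jt-\sum_{\sigma\ne\mathrm{id}}\sigma(\beta)^j\sigma(w)\pmod1.$$

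The vector of these last sums, for $0\le j<m$, is real and bounded. It is orthogonal to the coefficient vector of $\prod_{\sigma\ne\mathrm{id}}(z-\sigma(\beta))$. So it lies in a fixed compact subset $K$ of a hyperplane.

For a closed interval $I$, let $A_I$ be the image in the torus of

$$\{\pm t(1,\beta,\dots,\beta^{m-1})-y:t\in I,\ y\in K\}.$$

This set is closed and has Haar measure at most $C|I|$. Let $u_n$ now be the probability that some $\Phi_1\circ\cdots\circ\Phi_k$ has slope $\pm\beta^{-n}$. Then $P(T_n\in A_I)\ge u_n\lambda(I)$, and $\limsup u_n>0$ by the renewal theorem. The portmanteau theorem gives $\lambda(I)\le C'|I|$, so $\lambda$ has a bounded density.

Finally, $p(x^*,x,x)=1-x^*$. By (2.4), with probability at least $\mu(\{x\})[\mu(\{x\})^2(1-x^*)]^n$, the chain stays at $x$ and enters the shorter child $n$ times in a row. This places $T$ in a fixed interval of length $(x^*)^n$, which proves the last assertion. □

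The list in the next lemma is not new. It also arises in Smilansky's classification of uniformly spread Kakutani tilings. A proof is included for completeness.

**Lemma 5.3.** *Let $\beta$ be Pisot, and suppose that $x$ and $1-x$ are integer powers of $\beta$ for every $x\in(0,1)\cap\operatorname{supp}\mu$. Then $\mu=\delta_{1/2}$ or $\mu$ is carried by an exceptional set.*

*Proof.* For such an $x$, write $\{x,1-x\}=\{\rho^i,\rho^j\}$, where $i\le j$ are coprime and $1/\rho$ is a positive power of $\beta$. Then $1/\rho$ is Pisot and generates $\mathbb Q(\beta)$.

Suppose $i+j>6$. For $\rho\le r\le1$, let $w$ be the point of the closed upper half-plane with $|w|=r^i$ and $|1-w|=r^j$. As $r$ runs from $\rho$ to $1$, the quantity $j\arg w-i\arg(1-w)$ moves continuously from $0$ to $(i+j)\pi/3>2\pi$. So $w^j=(1-w)^i$ for some $r\in(\rho,1)$.

Choose integers $k,l$ with $ik+jl=1$, and put $z=w^k(1-w)^l$. Then $z^i=w$ and $z^j=1-w$, so $z$ is a root of $z^j+z^i-1$ with $\rho<|z|<1$. By Ljunggren (1960, Theorem 3), the roots of this trinomial which are not roots of unity are all conjugate. Thus $1/z$ is a second conjugate of $1/\rho$ outside the unit disc, a contradiction.

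So $(i,j)$ is $(1,1)$, $(1,2)$, $(1,3)$, $(1,4)$, $(1,5)$ or $(2,3)$. The corresponding fields are $\mathbb Q$, a quadratic field, a cubic field of discriminant $-31$, a quartic field, and (for the last two pairs) a cubic field of discriminant $-23$. These five fields are distinct, and every $x$ must give the same field $\mathbb Q(\beta)$. □

## 6. Applications.

**Standard Base Measures.** Hill and Monticino use the uniform law as base measure for control problems, and propose power and truncated exponential laws as models for the distribution of mass. All of these satisfy (P) and the hypothesis of Theorem 4.2(iii). So for every prescribed mean in $(0,1)$, the generated measures are almost surely singular, with dimension $d\in(0,1)$, Hölder exponent $\alpha_\infty>0$ and Fourier dimension $2\alpha_2>0$.

**Example 6.1.** Let $\mu([0,x])=x^s$ with $0<s\le1$. Hill and Monticino note that clustering becomes tighter as $s$ decreases, and Theorem 3.1 quantifies this. The transition density of $(x_n)$ at $y$ is at least $a(\frac12,y)\ge\frac12(1-y^s)$, and hence so is $d\pi/d\mu$. By (2.5),

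$$\chi\ge\frac14\int(1-y^s)\log(1/y)\,d\mu(y)=\frac3{16s}.$$

Since $h\le\log2$, the generated measures have dimension less than $4s$.

**Separation of the Thresholds.** The first four lines of the table in Section 1 describe different classes, even among base measures with densities.

**Example 6.2.** Let $\mu$ have a density which is bounded near $1$, and prescribe $\mu([0,\epsilon])$ for small $\epsilon$.

(i) If $\mu([0,\epsilon])=1/\log\log(1/\epsilon)$, then $\nu$ is almost surely continuous but not Rajchman.

(ii) If $\mu([0,\epsilon])=1/\log(1/\epsilon)$, then $\nu$ is almost surely Rajchman and has dimension $0$.

(iii) If $\mu([0,\epsilon])=1/\log^2(1/\epsilon)$, then $\nu$ almost surely has positive dimension, but its distribution function satisfies no Hölder condition.
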